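# Large-Sample Gains from Bagging Sign and Quantile Forecasts of an ARCH Autoregression with Tail Index between Three and Four

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee and Yang (2006) concluded that majority-vote bagging of sign forecasts from a quadratic quantile autoregression helps only in small samples. They also conjectured that averaging improves the quantile forecasts. We find the large-sample effect of both procedures for a first-order autoregression with ARCH volatility and a correctly specified conditional quantile. The bootstrap uses moving blocks of growing length, cost is evaluated at an independent stationary input, and the results on signs need a nondegeneracy condition. If the tail index $\kappa$ exceeds 4, neither procedure gains at first order. If $3<\kappa<4$, the expected excess cost with $R$ observations has exact order $R^{-(\kappa-1)/3}$, and bagging can remove a fixed fraction of it. A vote among an odd number $J$ of full-size resamples multiplies this cost, in the limit, by $\mathbb E M_J^{(\kappa+2)/3}$, where $M_J$ is the median of $J$ independent Poisson(1) variables. The best odd $J$ is 15, 17 or 19 and saves between 7% and 10%, whereas infinitely many voters save nothing at first order. Averaging infinitely many resamples gives a strict first-order gain, which we bound from both sides.

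*Key Words:* ARCH, Bagging, Binary prediction, Block bootstrap, Heavy tails, Majority voting, Quantile prediction.

*JEL Classification:* C14, C22, C53.

## 1 Introduction

Bagging (Breiman 1996) retrains a predictor on bootstrap samples and combines the results. Lee and Yang (2006) applied it to time series under asymmetric cost. They fit a quantile regression of $Y_{t+1}$ on $(1,Y_t,Y_t^2)$ to $R$ observations. The bootstrap fits are averaged to forecast a quantile, and their signs vote to forecast a direction. Their Proposition 5 bounds the effect of the vote by a term of order $R^{-1}$, and they conclude that voting is of no use once $R$ is large. For quantiles they conjecture a gain and leave the analysis open.

Their Assumption 5 requires more than four moments of each regressor, hence more than eight moments of the return. Stock returns appear to lack even a fourth moment (Loretan and Phillips 1994). We ask how far the conclusion extends to such data.

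We answer for a correctly specified autoregression with ARCH volatility and tail index $\kappa>3$, $\kappa\neq4$, under the assumptions and cost convention of Section 2. There is no first-order gain as long as $\kappa>4$. For $3<\kappa<4$ the results are as follows.

1. The expected excess cost of the unbagged predictor has exact order $R^{-(\kappa-1)/3}$, which is larger than $R^{-1}$.
2. A vote among $J=20$ or $J=50$ full-size resamples, the numbers Lee and Yang use, removes a fixed fraction of this cost. The fraction tends to zero as $J\to\infty$.
3. With infinitely many resamples of relative size below $\log2$, and blocks much longer than $\log R$, voting improves the rate by a power of $R$.
4. Averaging sufficiently many resamples lowers the quantile cost at first order. This proves the conjectured gain in this model.

The expected cost is dominated by rare training samples that contain one volatility burst of height about $R^{1/3}$. A resample contains this burst a Poisson number of times. We show that giving the burst weight $w$ multiplies its expected damage by exactly $w^{(\kappa+2)/3}$. Apart from $\kappa$, the parameters of the model cancel from this factor.

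Earlier theory for regular estimators of fixed dimension finds only higher-order effects of bagging (Friedman and Hall 2007; Knight and Bassett 2002 for quantiles). First-order effects are known for threshold estimators and stumps (Bühlmann and Yu 2002), and when the dimension is proportional to the sample size (Bellec and Koriyama 2024; Koriyama *et al.* 2024). Our estimator is convex and has three parameters. We know of no earlier proof of a first-order gain from bagging a correctly specified quantile autoregression.

Several ingredients have precedents. Grandvalet (2004) argued, mainly from experiments, that bagging reduces the influence of leverage points. Poisson weights on extreme observations come from Athreya (1987) and Knight (1989). The threshold $\log2$ appears for bagged nearest neighbours in Hall and Samworth (2005). Probst and Boulesteix (2018) and Mattei and Garreau (2025) show that classification error need not decrease with the number of voters.

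Section 2 describes the model, predictors and costs. Section 3 analyzes the trained parameters. Section 4 treats voting, Section 5 treats averaging, and Section 6 concludes. A moment bound is proved in the Appendix.

## 2 Binary and Quantile Prediction

### 2.1 Model

Fix $\alpha\in(0,1)$ and let
$$Y_{t+1}=\phi Y_t+u_t,\qquad u_t=\sigma(Y_t)z_{t+1},\qquad \sigma(y)=(\omega+\theta y^2)^{1/2},\qquad \omega,\theta>0. \tag{1}$$

**Assumption 1.** The $z_t$ are i.i.d. with distribution function $F$ and a bounded, continuous, everywhere positive density $f$. Moreover $F(0)=\alpha$, and $\mathbb E|\phi\pm\sqrt\theta z_t|^3<1$ for both signs. The process $Y_t$ is the stationary solution of (1).

**Assumption 2.** For some $\kappa>3$, $y^\kappa\Pr(\pm Y_0>y)\to c_\pm$ as $y\to\infty$, where $0<c_++c_-<\infty$.

For standard normal $z_t$, Assumption 2 holds with $\kappa$ solving $\mathbb E|\phi+\sqrt\theta z|^\kappa=1$ (Borkovec and Klüppelberg 2001). Take, for example, $\phi=0.4$ and $\theta=0.5$. The second and fourth moments of $\phi+\sqrt\theta z$ are $0.66$ and $1.2556$. The third absolute moment is below one by Cauchy–Schwarz, so $3<\kappa<4$.

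For any other $\alpha$, shift the normal law so that $F(0)=\alpha$. Theorem 2.1 and Proposition 8.1 of Alsmeyer *et al.* (2023) then give Assumption 2, with $3<\kappa<4$, whenever $\mathbb E|\phi\pm\sqrt\theta z|^3<1<\mathbb E|\phi\pm\sqrt\theta z|^4$.

Below, $C$ and $c$ denote positive constants that do not depend on $R$. The chain has a positive continuous transition density. By Assumption 1, $V(y)=1+|y|^3$ satisfies a geometric drift condition. Hence $\mathbb EV(Y_0)<\infty$, and for some $\tau<1$,
$$\big|\mathbb E[\chi(Y_j)\mid Y_0=y]-\mathbb E\chi(Y_0)\big|\le C\tau^jV(y)\qquad\text{whenever }|\chi|\le V \tag{2}$$
(Meyn and Tweedie 2009, Theorem 16.0.1). The stationary density $f_Y$ is bounded, continuous and positive.

For $y\ge1$, Assumption 2 gives $\mathbb E[|Y_0|^s;|Y_0|\le y]\le Cy^{s-\kappa}$ if $s>\kappa$, and $\mathbb E[|Y_0|^s;|Y_0|>y]\le Cy^{s-\kappa}$ if $s<\kappa$. Applying (2) to $y^3\mathbf 1(|\cdot|>y)$ yields
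$$\Pr(|Y_0|>y,\ |Y_j|>y)\le C(y^{-2\kappa}+\tau^jy^{-\kappa}). \tag{3}$$

### 2.2 Training and bagging

Let $x(y)=(1,y,y^2)'$, $X_t=x(Y_t)$ and $\rho_\alpha(u)=[\alpha-\mathbf 1(u<0)]u$. The conditional $\alpha$-quantile of $Y_{t+1}$ is $X_t'\beta^\dagger$, where $\beta^\dagger=(0,\phi,0)'$. The training set is $\{(X_t,Y_{t+1})\}_{t=1}^R$.

**Assumption 3.** The parameter set $\Theta$ is compact and convex, with $\beta^\dagger$ in its interior. A resample consists of $m/\ell$ blocks, drawn independently and uniformly from the $R-\ell+1$ blocks of $\ell$ consecutive training pairs. The lengths are nonrandom, with $\ell\to\infty$, $\ell/R\to0$ and $m/R\to\lambda\in(0,\infty)$.

Full-size resampling is the case $\lambda=1$. Put $w_t^0=1$. For $j\ge1$, let $w^j_t$ be $R/m$ times the number of copies of pair $t$ in resample $j$. These weights are independent of the data and sum to $R$. Each of their moments is bounded uniformly in $t$ and $R$. Using a fixed measurable selection, define
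$$\hat\beta^j\in\arg\min_{\beta\in\Theta}\sum_{t=1}^Rw_t^j\rho_\alpha(Y_{t+1}-X_t'\beta),\qquad \hat\delta^j=\hat\beta^j-\beta^\dagger .$$

At input $y$, the unbagged predictors are $x(y)'\hat\beta^0$ and $\mathbf 1(x(y)'\hat\beta^0>0)$. The *averaged* predictor uses $J^{-1}\sum_{j=1}^J\hat\beta^j$. The *voted* predictor equals 1 when more than half of $x(y)'\hat\beta^1,\dots,x(y)'\hat\beta^J$ are positive. For $J=\infty$, averages and vote shares are conditional expectations given the training set.

### 2.3 Cost functions

We evaluate a trained rule at an input drawn from $f_Y$, independently of the training set. By the ergodic theorem, this gives the average cost of that rule over a long validation period.

Put $g_t(\delta)=\rho_\alpha(u_t-X_t'\delta)-\rho_\alpha(u_t)$. The excess quantile cost of $\beta^\dagger+\delta$ is $\mathbb Eg_0(\delta)$.

For signs, a false alert costs $1-\alpha$ and a miss costs $\alpha$. The optimal rule is $\mathbf 1(\phi y>0)$, and we say that a rule *errs* wherever it differs from this one. By equation (14) of Lee and Yang, the excess cost of a rule is the measure of its error set under
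$$\mu(dy)=\big|\alpha-F(-\phi y/\sigma(y))\big|\,f_Y(y)\,dy .$$

Let $\mathcal Q_0$ and $\mathcal B_0$ be the expected excess costs of the unbagged quantile and binary predictors. Let $\mathcal Q_J$ and $\mathcal B_J$ be those of the averaged and voted predictors. Define
$$H=f(0)\,\mathbb E\frac{X_0X_0'}{\sigma(Y_0)},\qquad v=\frac{H^{-1}(0,0,1)'}{(H^{-1})_{33}},\qquad h=v'Hv .$$

**Assumption 4** (for binary prediction only). $\phi\ne0$ and $v_1\neq0$.

The second condition is automatic for symmetric $z_t$, because then $v_1=-\mathbb E[Y_0^2/\sigma(Y_0)]/\mathbb E[1/\sigma(Y_0)]$. For $\phi\ne0$, put $c_0=f(0)f_Y(0)/(2|\phi|\sqrt\omega)$.

**Lemma 1.** *Let Assumptions 1–2 hold.*

*(a) $\mathbb Eg_0(\delta)=\frac12\delta'H\delta+o(|\delta|^2)$ as $\delta\to0$.*

*(b) Let $\phi\ne0$. A rule with parameter error $|\delta|\le s$ errs only on $\{y:|\phi y|\le s(1+y^2)\}$, and this set has $\mu$-measure at most $Cs^2$. The set on which rules with parameter errors $\delta^1,\dots,\delta^k$ all err by predicting 1 has $\mu$-measure*
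$$c_0\big(\min_j\delta^j_1\big)_+^2+o\big(\max_j|\delta^j|^2\big).$$
*For erring by predicting 0, replace each $\delta^j$ by $-\delta^j$.*

**Proof:** Let $\psi_t=\alpha-\mathbf 1(u_t<0)$. The identity of Knight (1998) reads
$$g_t(\delta)=-\psi_tX_t'\delta+k_t(\delta),\qquad k_t(\delta)=\int_0^{X_t'\delta}[\mathbf 1(u_t\le s)-\mathbf 1(u_t\le0)]\,ds\ge0 . \tag{4}$$
Hence
$$0\le\mathbb E[g_t(\delta)\mid Y_t]=\int_0^{X_t'\delta}[F(s/\sigma(Y_t))-\alpha]\,ds\le C|\delta|^2V(Y_t), \tag{5}$$
and dominated convergence gives (a).

For (b), note that $|x(y)|\le1+y^2$. The stated set lies in the union of $\{|y|\le2s/|\phi|\}$ and $\{|y|\ge|\phi|/(2s)\}$. The second set has measure at most $C\min(1,s^\kappa)$. On the first, $x(y)'\delta=\delta_1+O(s^2)$ as $s\to0$. The density of $\mu$ is at most $C|y|$ and is asymptotic to $2c_0\phi^2|y|$ at zero. Integrating it gives the claims. ■

## 3 Asymptotic Behavior of the Trained Parameters

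### 3.1 A moment bound

Fix $j\ge0$ and drop it from the notation. For $1\le y\le\infty$ let
$$S_y=R^{-1}\sum_tw_t\psi_tX_t\mathbf 1(|Y_t|\le y),\qquad U_y=R^{-1}\sum_tw_t|u_t|\mathbf 1(|Y_t|>y).$$

**Lemma 2.** *Under Assumptions 1–3 there is a random variable $\zeta$ with $\mathbb E\zeta^4\le CR^{-2}$ such that*
$$|\hat\delta|^2\le C(\zeta^2+|S_y|^2+U_y)\qquad\text{for all }y\in[1,\infty]. \tag{6}$$
*If $3<\kappa<4$ and $1\le y<\infty$, then*
$$\mathbb E|S_y|^2\le \frac{Cy^{4-\kappa}}R,\qquad \mathbb E|S_y|^4\le \frac{Cy^8}{R^4}\big[Ry^{-\kappa}+(Ry^{-\kappa})^2\big],\qquad \mathbb EU_y\le Cy^{1-\kappa}. \tag{7}$$

The proof is in the Appendix.

### 3.2 Bursts

In this subsection and the next, $3<\kappa<4$ and
$$a=R^{1/3},\qquad p=Ra^{-\kappa}\to0,\qquad r=(\kappa+2)/3\in(5/3,2).$$

Given $|Y_0|>y$, the sequence $(Y_i/y)_{i\ge0}$ converges in law as $y\to\infty$. By (1), the limit obeys
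$$\xi_{i+1}=\phi\xi_i+\sqrt\theta\,|\xi_i|z_{i+1},\qquad i\ge0. \tag{8}$$
By (3), for each $\epsilon>0$,
$$\lim_{L\to\infty}\limsup_{R\to\infty}\sum_{L\le|i|\le R}\Pr\big(|Y_i|>\epsilon a\ \big|\ |Y_0|>\epsilon a\big)=0 .$$
These two facts, regular variation and anticlustering, are the hypotheses of the following known result.

**Cluster limit** (Basrak and Segers 2009, Theorems 2.1 and 3.1; Kulik and Soulier 2020, Chapter 6; Cissokho and Kulik 2020, Proposition 3.4).

(i) The conditional convergence extends to a two-sided *tail process* $(\xi_i)_{i\in\mathbb Z}$. With $\tilde\xi=\xi/|\xi_0|$, every measurable $\chi\ge0$ satisfies
$$\mathbb E\big[\chi((\tilde\xi_{i-k})_i);\ \tilde\xi_{-k}\ne0\big]=\mathbb E\big[\chi(\tilde\xi/|\tilde\xi_k|)\,|\tilde\xi_k|^\kappa\big]. \tag{9}$$

(ii) Consider two-sided sequences tending to zero, modulo shifts, with the supremum norm $\|\cdot\|$. Finite sequences are padded with zeros. There is a measure $\nu$ on the nonzero sequences such that
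$$p^{-1}\mathbb E\chi(Y_1/a,\dots,Y_R/a)\to\int\chi\,d\nu \tag{10}$$
for every bounded, $\nu$-a.e. continuous $\chi$ that vanishes near zero. This measure is homogeneous: $\int\chi(y\xi)\,\nu(d\xi)=y^\kappa\int\chi\,d\nu$ for $y>0$. On $\{\|\xi\|>1\}$ it is a finite positive multiple of the law of the tail process given $\sup_{i<0}|\xi_i|\le1$. ■

By (8) and Assumption 1, $\mathbb E|\tilde\xi_k|^3$ decays geometrically as $k\to\infty$. By (9), $\mathbb E\tilde\xi_{-k}^2=\mathbb E|\tilde\xi_k|^{\kappa-2}$. Thus $\sum_i\xi_i^2<\infty$ for $\nu$-a.e. $\xi$.

With $e_i=\xi_{i+1}-\phi\xi_i$, we may therefore define
$$\Gamma_\xi(b)=\sum_i\big[\rho_\alpha(e_i-b\xi_i^2)-\rho_\alpha(e_i)\big],\qquad b_\xi(w)=\arg\min_{b\in\mathbb R}\Big\{\tfrac12hb^2+w\Gamma_\xi(b)\Big\},\quad w\ge0 .$$
The function $\Gamma_\xi$ is finite and convex. The number $b_\xi(w)$ will be the scaled error in the quadratic coefficient caused by a burst $\xi$ with weight $w$.

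### 3.3 One burst determines the expected cost

Let $W_0=1$. For $j\ge1$ let $W_j=N_j/\lambda$, where the $N_j$ are i.i.d. Poisson($\lambda$).

**Proposition 1.** *Let Assumptions 1–3 hold with $3<\kappa<4$. Let $J<\infty$, and let $\Phi$ be continuous and positively homogeneous of degree two. Then*
$$R^{(\kappa-1)/3}\,\mathbb E\Phi(\hat\delta^0,\dots,\hat\delta^J)\to\int\mathbb E\Phi\big(vb_\xi(W_0),\dots,vb_\xi(W_J)\big)\,\nu(d\xi),$$
*and the integral converges absolutely. Moreover $\mathbb E[|\hat\delta^j|^2;|\hat\delta^j|>s]=o(R^{-(\kappa-1)/3})$ for each $j$ and each $s>0$.*

**Proof:** Note that $R^{-(\kappa-1)/3}=p/a^2$. The vector $D^j=a\hat\delta^j$ minimizes the convex function
$$\Lambda^j(d)=a^{-1}\sum_tw^j_tg_t(d/a)$$
over $a(\Theta-\beta^\dagger)$. Let $A_\eta=\{\max_{t\le R}|Y_t|>\eta a\}$. By (10), $\Pr(A_\eta)/p\to\nu(\|\xi\|>\eta)\in(0,\infty)$.

*Step 1: negligible contributions.* Outside $A_\eta$ we have $U_{\eta a}=0$. Since $a^2\mathbb E\zeta^2\le C/a=o(p)$, Lemma 2 gives
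$$\limsup_R\ p^{-1}\mathbb E[|D^j|^2;A_\eta^c]\le C\eta^{4-\kappa}. \tag{11}$$
With $y=La$, Lemma 2 also gives $|D^j|^2\le T_1+T_2$, where $T_1=Ca^2(\zeta^2+|S_y|^2)$ and $T_2=Ca^2U_y$ satisfy
$$\mathbb ET_1+\mathbb ET_1^2\le C_Lp,\qquad \mathbb ET_2\le CL^{1-\kappa}p .$$
Considering which of $T_1,T_2$ is larger shows that $|D^j|^2\mathbf 1(|D^j|>K)\le2T_2+4T_1^2/K^2$. Let $K\to\infty$ and then $L\to\infty$. We obtain
$$\mathbb E|D^j|^2\le Cp,\qquad\lim_{K\to\infty}\limsup_R\ p^{-1}\mathbb E[|D^j|^2;|D^j|>K]=0 . \tag{12}$$
This proves the last assertion of the proposition.

*Step 2: ordinary observations.* Fix $d$ and $\epsilon<\min(\eta,1)$. Split $\Lambda^j=\Lambda^j_{\le}+\Lambda^j_{>}$ according to whether $|Y_t|\le\epsilon a$. Define
$$\chi_R(y)=a^2\,\mathbb E[g_t(d/a)\mid Y_t=y]\,\mathbf 1(|y|\le\epsilon a).$$
Then $\Lambda^j_\le(d)$ is a sum of martingale differences plus $R^{-1}\sum_tw^j_t\chi_R(Y_t)$.

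Since $|g_t(d/a)|\le|X_t||d|/a$, the martingale part has variance at most
$$Ca^{-4}R\,(\epsilon a)^{4-\kappa}=C\epsilon^{4-\kappa}p .$$
By (5), $0\le\chi_R\le CV$ and $\mathbb E\chi_R(Y_0)\to\frac12d'Hd$. Using $\sum_tw_t^j=R$ and (2), the second part has variance at most
$$CR^{-1}\mathbb E[\chi_R(Y_0)V(Y_0)]\le C\epsilon^{6-\kappa}p .$$
Apply Chebyshev's inequality and divide by $\Pr(A_\eta)$. For every $s>0$,
$$\lim_{\epsilon\to0}\limsup_R\ \Pr\big(|\Lambda^j_\le(d)-\tfrac12d'Hd|>s\ \big|\ A_\eta\big)=0 . \tag{13}$$

*Step 3: the burst.* Call $t$ an exceedance if $|Y_t|>\epsilon a$. By (3), the probability of two exceedances at least $L$ apart is at most $C_\epsilon(p^2+\tau^Lp)$. The probability of an exceedance within $\ell+L$ of either end of the sample is $o(p)$. So, given $A_\eta$, all exceedances lie in one interior window of length $L$, with a limiting probability that tends to one as $L\to\infty$.

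Condition on such a sample. The probability that some drawn block covers only part of the window is $O(L/\ell)$. The number of drawn blocks that cover all of it is binomial, with $m/\ell$ trials and success probability $(\ell-L+1)/(R-\ell+1)$. This law does not depend on the data and converges to Poisson($\lambda$). Thus all exceedances in resample $j$ asymptotically receive one common weight $W_j$.

The contribution of an exceedance to $\Lambda^j_>(d)$ is
$$w_t^j\big[\rho_\alpha(u_t/a-X_t'd/a^2)-\rho_\alpha(u_t/a)\big],\qquad X_t'd/a^2=d_3(Y_t/a)^2+o_p(1).$$
Let $\Gamma_{\xi,\epsilon}$ be the sum defining $\Gamma_\xi$, restricted to $|\xi_i|>\epsilon$. It is continuous in $\xi$ unless some $|\xi_i|=\epsilon$, which is a $\nu$-null event by homogeneity.

By (10), given $A_\eta$, the $\Lambda^j_>(d)$ therefore converge to $W_j\Gamma_{\xi,\epsilon}(d_3)$, jointly in $j$ and in finitely many $d$. Here $\xi$ has the normalized law of $\nu$ on $\{\|\xi\|>\eta\}$ and is independent of the $W_j$.

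*Step 4: minimizers.* Square summability gives $\Gamma_{\xi,\epsilon}\to\Gamma_\xi$ as $\epsilon\to0$. Combine this with (13) and Theorem 3.2 of Billingsley (1999). Given $A_\eta$, the joint finite-dimensional distributions of the $\Lambda^j$ converge to those of
$$\tfrac12d'Hd+W_j\Gamma_\xi(d_3).$$
For fixed $d_3=b$, the quadratic term is minimized at $d=vb$. So the unique minimizer is $vb_\xi(W_j)$.

When finite convex random functions converge in finite-dimensional distributions to a finite limit with a unique minimizer, their minimizers converge in law (see Kato 2009). Apply this to $\sum_j\Lambda^j(d^j)$, noting that the constraint sets expand to the whole space. It gives the joint limit of the $D^j$.

By (12), the $|D^j|^2$ are uniformly integrable given $A_\eta$. Hence $p^{-1}\mathbb E[\Phi(D^0,\dots,D^J);A_\eta]$ converges to the stated integral restricted to $\{\|\xi\|>\eta\}$. For $\Phi=|\cdot|^2$, these integrals are bounded uniformly in $\eta$ by (12), which proves absolute convergence. Finally let $\eta\to0$ and use (11). ■

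The last assertion of Proposition 1 lets us discard the remainders in Lemma 1 when taking expectations, since they are bounded on the compact parameter set. The next result removes $\nu$ from the cost comparisons.

**Proposition 2.** *Let Assumptions 1–3 hold with $3<\kappa<4$.*

*(a) $b_\xi(0)=0$, and the sign of $b_\xi(w)$ is the same for all $w>0$. The function $|b_\xi(w)|$ is nondecreasing in $w$, and $|b_\xi(w)|/w$ is nonincreasing.*

*(b) For positive and negative parts separately,*
$$\int b_\xi(w)_\pm^2\,d\nu=w^r\int b_\xi(1)_\pm^2\,d\nu . \tag{14}$$

*(c) $I=\int b_\xi(1)^2d\nu$ is finite and positive.*

**Proof:** (a) The sign is determined by the position of the subdifferential $\partial\Gamma_\xi(0)$ relative to zero. Suppose the sign is positive, the other case being symmetric. Let $w<w'$, with minimizers $b$ and $b'$. Then $-hb/w\in\partial\Gamma_\xi(b)$ and $-hb'/w'\in\partial\Gamma_\xi(b')$. Monotonicity of the subdifferential gives $(b/w-b'/w')(b'-b)\ge0$. This forces $b'\ge b$, and then $b/w\ge b'/w'$.

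(b) Homogeneity of $\rho_\alpha$ gives $\Gamma_{y\xi}(b)=y\Gamma_\xi(yb)$. Therefore
$$\tfrac12hb^2+\Gamma_{y\xi}(b)=y^{-2}\big[\tfrac12h(yb)^2+y^3\Gamma_\xi(yb)\big],$$
so $b_\xi(y^3)=y\,b_{y\xi}(1)$. Squaring the positive or negative part and integrating produces the factor $y^{2+\kappa}$. Take $y=w^{1/3}$.

(c) Finiteness is part of Proposition 1. For the tail process, (8) and (9) show that almost surely $e_i\ne0$ whenever $\xi_i\ne0$. Hence $b_\xi(1)=0$ only if
$$\Sigma=\sum_i\xi_i^2[\alpha-\mathbf 1(e_i<0)]=0 .$$
Fix $(\xi_i)_{i\le0}$ and $z_2,z_3,\dots$, and vary $z_1$, which is independent of them. The terms with $i<0$ do not change. The terms with $i\ge1$ sum to $\xi_1^2$ times a finite factor that depends on $z_1$ only through the sign of $\xi_1$. Their sum is therefore continuous in $z_1$. The term with $i=0$ jumps at $z_1=0$. So $\Sigma\ne0$ on an interval of values of $z_1$, and this interval has positive probability. ■

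### 3.4 Finite fourth moment

For comparison we need the usual normal limit (cf. Fitzenberger 1997), together with convergence of moments. Let $\Omega=\alpha(1-\alpha)\mathbb EX_0X_0'$.

**Proposition 3.** *Let Assumptions 1–3 hold with $\kappa>4$, and let $\mathbf Z_j$ be i.i.d. $N(0,H^{-1}\Omega H^{-1})$. For $\Phi$ as in Proposition 1,*
$$R\,\mathbb E\Phi(\hat\delta^0,\dots,\hat\delta^J)\to\mathbb E\Phi\big(\mathbf Z_0,\ \mathbf Z_0+\lambda^{-1/2}\mathbf Z_1,\dots,\mathbf Z_0+\lambda^{-1/2}\mathbf Z_J\big),$$
*and $R|\hat\delta^j|^2$ is uniformly integrable.*

**Proof:** At interior dates at least $\ell$ apart, the resampling counts converge, with all moments, to independent Poisson variables. Chebyshev's inequality then gives
$$R^{-1}\sum_tw_t^iw_t^j\to_p\gamma_{ij}=1+\lambda^{-1}\mathbf 1(i=j\ge1).$$
For integrable $\chi$, we have $R^{-1}\sum_tw^i_tw^j_t[\chi(Y_t)-\mathbb E\chi(Y_0)]\to0$ in $L^1$. This follows from (2) for bounded $\chi$, and by truncation in general.

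Since $\mathbb E|X_0|^2<\infty$, the martingale central limit theorem applies. The vectors $\sqrt RS^j_\infty$ are jointly asymptotically normal, with covariances $\gamma_{ij}\Omega$. Their second moments converge too, so $R|S^j_\infty|^2$ is uniformly integrable. By (6), so is $R|\hat\delta^j|^2$.

Next, $\sum_tw^j_tk_t(d/\sqrt R)\to_p\frac12d'Hd$. Indeed, the terms with $|Y_t|\le y$ have total conditional variance of expected order $R^{-1/2}$, and their conditional means obey the law of large numbers above. The remaining terms are nonnegative, with total mean at most $C\mathbb E[V(Y_0);|Y_0|>y]$, which tends to zero as $y\to\infty$. Identity (4) and the convexity argument of Step 4 finish the proof. ■

## 4 Bagging the Binary Predictor

### 4.1 The limiting cost ratio

Let $t_n=\Pr(N_1\ge n)$. For finite $J$ put
$$P_J^+(q)=\Pr(\mathrm{Bin}(J,q)>J/2),\qquad P_J^-(q)=\Pr(\mathrm{Bin}(J,q)\ge J/2).$$
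Set $P^+_\infty(q)=\mathbf 1(q>\frac12)$ and $P^-_\infty(q)=\mathbf 1(q\ge\frac12)$. When $3<\kappa<4$, let
$$\pi_\pm=\frac1{v_1^2I}\int(v_1b_\xi(1))_\pm^2\,d\nu,\qquad \pi_++\pi_-=1 .$$
These two numbers matter only when the vote can be tied.

**Proposition 4.** *Let Assumptions 1–4 hold.*

*(a) If $3<\kappa<4$, then $\mathcal B_0\sim c_0v_1^2I\,R^{-(\kappa-1)/3}$, and for every finite $J$,*
$$\frac{\mathcal B_J}{\mathcal B_0}\to\mathcal V_J=\lambda^{-r}\sum_{n\ge1}[n^r-(n-1)^r]\,\big[\pi_+P_J^+(t_n)+\pi_-P_J^-(t_n)\big]. \tag{15}$$
*This also holds for $J=\infty$ if no $t_n$ equals $\frac12$. For odd $J$,*
$$\mathcal V_J=\mathbb E\big[\operatorname{median}(W_1,\dots,W_J)^{(\kappa+2)/3}\big].$$
*If $z_t$ is symmetric, then $\mathcal V_{2k}=\mathcal V_{2k-1}$.*

*(b) If $\kappa>4$, then $\mathcal B_J/\mathcal B_0\to1+\lambda^{-1}\mathbb EM^2$. Here $M$ is the $\lceil J/2\rceil$-th smallest of $J$ independent standard normal variables, and $M=0$ for $J=\infty$.*

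**Proof:** (a) Lemma 1 and Propositions 1–2 give the formula for $\mathcal B_0$.

Let $q(y)$ be the probability, given the training set, that one bootstrap rule errs at $y$. Define finite measures $\Pi_R^\pm$ on $[0,1]$ by
$$\int\chi\,d\Pi_R^\pm=\mathcal B_0^{-1}\,\mathbb E\int_{\pm\phi y<0}q(y)\,\chi(q(y))\,\mu(dy).$$
The bootstrap rules are conditionally i.i.d. Hence $\mathcal B_0\int q^{k-1}d\Pi_R^+$ is the expected measure of the set on which $k$ of them all err by predicting 1. The same holds for $\Pi_R^-$ and predicting 0. By Lemma 1 and Proposition 1,
$$\int q^{k-1}d\Pi_R^\pm\to\frac1{v_1^2I}\int\mathbb E\Big(\min_{1\le j\le k}\{\pm v_1b_\xi(W_j)\}\Big)_+^2\,d\nu .$$
By Proposition 2(a), the positive part of the minimum is attained at the smallest $W_j$. By (14), the limit is therefore
$$\pi_\pm\,\mathbb E\min_{1\le j\le k}W_j^r=\pi_\pm\lambda^{-r}\sum_{n\ge1}[n^r-(n-1)^r]\,t_n^k .$$

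On $[0,1]$, convergence of all moments implies weak convergence. So $\Pi_R^\pm$ converges to the measure with mass $\pi_\pm\lambda^{-r}[n^r-(n-1)^r]t_n$ at each $t_n$. Now
$$\frac{\mathcal B_J}{\mathcal B_0}=\sum_\pm\int\frac{P_J^\pm(q)}q\,\Pi_R^\pm(dq). \tag{16}$$
For finite $J$ the integrands are polynomials. For $J=\infty$ they are bounded and continuous except at $\frac12$. This proves (15).

For odd $J$, both $P_J^+(t_n)$ and $P_J^-(t_n)$ equal the probability that the median count is at least $n$. For symmetric $z_t$, the map $\xi\mapsto-\xi$ preserves $\nu$ and reverses the sign of $b_\xi$, so $\pi_\pm=\frac12$. The last claim then follows from $P^+_{2k}+P^-_{2k}=2P^+_{2k-1}$.

(b) Use Proposition 3 in the same argument. With $Z_j$ i.i.d. standard normal, the limiting moments of each $\Pi_R^\pm$ are
$$\mathbb E\Big(Z_0+\lambda^{-1/2}\min_{1\le j\le k}Z_j\Big)_+^2=2\,\mathbb E\int_0^\infty\Pr(Z_0+\lambda^{-1/2}Z_1>s\mid Z_0)^k\,s\,ds .$$
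The corresponding measure has no atom at $\frac12$. So (16) converges to $\mathbb E(Z_0+\lambda^{-1/2}M)^2$, with $M$ independent of $Z_0$. ■

### 4.2 How many voters?

Table 1 evaluates (15) for full-size resamples, where $t_1=1-e^{-1}$, $t_2=1-2e^{-1}$, and so on.

**Table 1: Limiting cost ratio $\mathcal V_J$ for $\lambda=1$**

| | $J=1$ | 3 | 9 | 15 | 17 | 19 | 49 | $\infty$ |
|---|---|---|---|---|---|---|---|---|
| $\kappa\downarrow3$ | 1.546 | 1.129 | 0.930 | 0.908 | 0.909 | 0.912 | 0.971 | 1 |
| $\kappa=3.5$ | 1.753 | 1.214 | 0.954 | 0.917 | 0.916 | 0.917 | 0.971 | 1 |
| $\kappa\uparrow4$ | 2.000 | 1.311 | 0.981 | 0.928 | 0.924 | 0.923 | 0.971 | 1 |

**Proposition 5.** *Let Assumptions 1–4 hold with $3<\kappa<4$ and $\lambda=1$. Then $\mathcal V_J<1$ for every odd $J\ge9$ and for $J=20$ and $50$, while $\mathcal V_J\to\mathcal V_\infty=1$. The minimum over odd $J$ is attained at $15$, $17$ or $19$, and lies between $0.90$ and $0.93$.*

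**Proof:** Since $t_1>\frac12>t_2$, (15) gives $\mathcal V_J\to\mathcal V_\infty=1$. Each coefficient $n^r-(n-1)^r$ is nondecreasing in $r$. So the first and last rows of Table 1 bound $\mathcal V_J$, up to rounding.

Adding two voters changes the outcome only if the previous margin was one. This gives
$$\mathcal V_{2k+1}-\mathcal V_{2k-1}=\binom{2k-1}k\sum_{n\ge1}[n^r-(n-1)^r](2t_n-1)[t_n(1-t_n)]^k .$$
Only the term with $n=1$ is positive, and it has the largest base $t_n(1-t_n)$. The ratio of the absolute sum of the other terms to this one therefore decreases in $k$. It increases in $r$.

At $k=7$ and $r=5/3$, the term with $n=2$ alone makes the ratio exceed $1.10$. At $k=10$ and $r=2$, the ratio is below $0.90$. Hence, along odd $J$, the sequence $\mathcal V_J$ decreases to a minimum at 15, 17 or 19 and then increases to 1. Table 1 gives the bounds on the minimum and shows that $\mathcal V_9<1$.

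Finally, $\mathcal V_J\le\sum_n(2n-1)P_J^-(t_n)$. To three decimals, this bound is $0.987$ at $J=20$ and $0.981$ at $J=50$. ■

**Remark 1.** An infinite committee acts as if the burst had been drawn exactly once, because the median of Poisson(1) is 1. In a finite committee, a majority sometimes omits the burst. For $J$ near 20, this happens far more often than a majority duplicating it. The Monte Carlo noise that raises the cost when $\kappa>4$ is thus the source of the gain when $3<\kappa<4$.

### 4.3 Smaller resamples

When Poisson($\lambda$) has a unique median $n_\lambda$, (15) gives $\mathcal V_\infty=(n_\lambda/\lambda)^r$. The infinite vote is therefore harmful for $\log2<\lambda<1$. For $\lambda<\log2$ it removes the leading term of the cost, and we can bound what remains.

**Proposition 6.** *Let Assumptions 1–4 hold with $3<\kappa<4$, $\lambda<\log2$ and $\ell/\log R\to\infty$. Then $\mathcal B_\infty=O(R^{4/\kappa-2})$. Consequently*
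$$\mathcal B_\infty/\mathcal B_0=O\big(R^{-(\kappa-3)(4-\kappa)/(3\kappa)}\big).$$

**Proof:** Choose an integer $L=O(\log R)$ with $\tau^L\le R^{-4}$. For integers $0\le i\le\log_2R$, put $y_i=2^iR^{1/\kappa}$. Let $B_i$ be the event that $|Y_t|>y_i$ at two training dates at least $L$ apart. By (3),
$$\Pr(B_i)\le C(2^{-2i\kappa}+\tau^L2^{-i\kappa})\le C2^{-2i\kappa}.$$
All the $B_i$ occur with probability $O(R^{-2\kappa})$, and the cost is bounded, so we may ignore that event. Otherwise let $\iota$ be the first index at which $B_i$ fails.

All exceedances of $y_\iota$ lie in a window of length $L$. A resample misses this window with probability at least
$$\Big(1-\frac{\ell+L}{R-\ell+1}\Big)^{m/\ell}\to e^{-\lambda}>\tfrac12 ,$$
and then $U_{y_\iota}=0$. Write $\mathbb E^*$ for expectation given the training set. By (6) and Markov's inequality, for large $R$ and a large enough $C$, the bound
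$$|\hat\delta^1|^2\le T^2:=C\,\mathbb E^*(\zeta^2+|S_{y_\iota}|^2)$$
holds with bootstrap probability above $\frac12$. The vote is then optimal wherever $|\phi y|>T(1+y^2)$. By Lemma 1(b), its excess cost is at most $CT^2$.

For $i\ge1$ we have $\{\iota=i\}\subset B_{i-1}$. Cauchy–Schwarz and (7) give
$$\mathbb ET^2\le \frac CR+C\,\mathbb E|S_{y_0}|^2+C\sum_{i\ge1}\Pr(B_{i-1})^{1/2}\big(\mathbb E|S_{y_i}|^4\big)^{1/2}\le CR^{4/\kappa-2}\sum_{i\ge0}2^{i(4-3\kappa/2)} .$$
The series converges because $\kappa>3$. ■

## 5 Bagging the Quantile Predictor

Averaging gains for a different reason. By (14), the root mean square error caused by a burst is proportional to $w^{r/2}$, a strictly concave function of its weight.

**Proposition 7.** *Let Assumptions 1–3 hold and let $1\le J\le\infty$.*

*(a) If $3<\kappa<4$, then $\mathcal Q_0\sim\frac12hI\,R^{-(\kappa-1)/3}$ and*
$$\frac{\mathcal Q_J}{\mathcal Q_0}\to\mathcal A+\frac{\mathbb EW_1^r-\mathcal A}J,\qquad\text{where }\mathcal A=\frac1I\int[\mathbb Eb_\xi(W_1)]^2\,d\nu .$$
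*For every $\lambda>0$,*
$$\mathbb E\big[\min(W_1,W_2)\max(W_1,W_2)^{r-1}\big]\ \le\ \mathcal A\ \le\ \big(\mathbb EW_1^{r/2}\big)^2\ <\ 1 . \tag{17}$$

*(b) If $\kappa>4$, then $\mathcal Q_J/\mathcal Q_0\to1+1/(\lambda J)$.*

*Under Assumption 4, the same limiting ratios hold for the binary cost of the sign of the averaged predictor, relative to $\mathcal B_0$.*

**Proof:** For finite $J$, apply Lemma 1(a) and Proposition 1 to the quadratic form $\frac12\bar\delta'H\bar\delta$, where $\bar\delta$ is the average error. By (14), each diagonal term contributes $\frac12hI\,\mathbb EW_1^r/J^2$. Each off-diagonal term contributes $\frac12hI\mathcal A/J^2$.

For $J=\infty$, let $\bar\delta=\mathbb E^*\hat\delta^1$. Conditional independence gives $\mathbb E\bar\delta'H\bar\delta=\mathbb E\hat\delta^{1\prime}H\hat\delta^2$, to which Proposition 1 applies. The remainder in Lemma 1 is again negligible, because Jensen's inequality gives
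$$\mathbb E[|\bar\delta|^2;|\bar\delta|>2s]\le4\,\mathbb E(|\bar\delta|-s)_+^2\le4\,\mathbb E[|\hat\delta^1|^2;|\hat\delta^1|>s].$$

Minkowski's inequality in $L^2(\nu)$ and (14) give $\mathcal A^{1/2}\le\mathbb EW_1^{r/2}$. This is below 1 because $r<2$, $\mathbb EW_1=1$ and $W_1$ is not constant.

For $0<w\le w'$, Proposition 2(a) gives $b_\xi(w)b_\xi(w')\ge(w/w')\,b_\xi(w')^2$. Integrating with (14) proves the lower bound in (17).

Part (b) follows in the same way from Proposition 3. For the sign of the average, replace $\frac12\bar\delta'H\bar\delta$ by $c_0\bar\delta_1^2$. ■

**Remark 2.** For $\lambda=1$, (17) places $\mathcal A$ in $[0.871,0.911]$ at $\kappa=3.5$. As $\kappa\downarrow3$, the two bounds tend to about $0.764$ and $0.832$. The lower bound increases with $\kappa$, so averaging full-size resamples never saves as much as 24% in the limit.

## 6 Conclusions

In the correctly specified model (1), with $\kappa>3$ and $\kappa\ne4$, the fourth moment decides whether bagging can help at first order. Lee and Yang's negative conclusion extends from their eight moments down to $\kappa>4$. It fails for $3<\kappa<4$, where a vote among 20 or 50 full-size resamples gives a permanent gain. So does an average of sufficiently many resamples.

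These gains concern expected cost and come from rare training samples. Convergence to the limits may be slow, and we make no finite-sample claim. Nor do we claim that bagging is the best remedy for heavy tails: downweighting large observations is a direct alternative (Chan and Peng 2005). We have not treated $\kappa\le3$, $\kappa=4$, misspecified quantiles, data-dependent block lengths, or an input that depends on the training window.

## References

Alsmeyer, G., S. Brofferio, and D. Buraczewski (2023), "Asymptotically Linear Iterated Function Systems on the Real Line", *Annals of Applied Probability*, 33. Numbering as in arXiv:2102.02299.

Athreya, K.B. (1987), "Bootstrap of the Mean in the Infinite Variance Case", *Annals of Statistics*, 15, 724-731.

Basrak, B. and J. Segers (2009), "Regularly Varying Multivariate Time Series", *Stochastic Processes and their Applications*, 119, 1055-1080.

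Bellec, P.C. and T. Koriyama (2024), "Asymptotics of Resampling without Replacement in Robust and Logistic Regression", arXiv:2404.02070.

Billingsley, P. (1999), *Convergence of Probability Measures*, 2nd ed., Wiley.

Borkovec, M. and C. Klüppelberg (2001), "The Tail of the Stationary Distribution of an Autoregressive Process with ARCH(1) Errors", *Annals of Applied Probability*, 11, 1220-1241.

Breiman, L. (1996), "Bagging Predictors", *Machine Learning*, 24, 123-140.

Bühlmann, P. and B. Yu (2002), "Analyzing Bagging", *Annals of Statistics*, 30, 927-961.

Chan, N.H. and L. Peng (2005), "Weighted Least Absolute Deviations Estimation for an AR(1) Process with ARCH(1) Errors", *Biometrika*, 92, 477-484.

Cissokho, Y. and R. Kulik (2020), "Estimation of Cluster Functionals for Regularly Varying Time Series: Sliding Blocks Estimators", arXiv:2005.11378.

Fitzenberger, B. (1997), "The Moving Blocks Bootstrap and Robust Inference for Linear Least Squares and Quantile Regressions", *Journal of Econometrics*, 82, 235-287.

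Friedman, J.H. and P. Hall (2007), "On Bagging and Nonlinear Estimation", *Journal of Statistical Planning and Inference*, 137, 669-683.

Grandvalet, Y. (2004), "Bagging Equalizes Influence", *Machine Learning*, 55, 251-270.

Hall, P. and R.J. Samworth (2005), "Properties of Bagged Nearest Neighbour Classifiers", *Journal of the Royal Statistical Society B*, 67, 363-379.

Kato, K. (2009), "Asymptotics for Argmin Processes: Convexity Arguments", *Journal of Multivariate Analysis*, 100, 1816-1829.

Knight, K. (1989), "On the Bootstrap of the Sample Mean in the Infinite Variance Case", *Annals of Statistics*, 17, 1168-1175.

Knight, K. (1998), "Limiting Distributions for $L_1$ Regression Estimators under General Conditions", *Annals of Statistics*, 26, 755-770.

Knight, K. and G.W. Bassett (2002), "Second Order Improvements of Sample Quantiles Using Subsamples", working paper.

Koriyama, T., P. Patil, J.-H. Du, K. Tan, and P.C. Bellec (2024), "Precise Asymptotics of Bagging Regularized M-estimators", arXiv:2409.15252.

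Kulik, R. and P. Soulier (2020), *Heavy-Tailed Time Series*, Springer.

Lee, T.-H. and Y. Yang (2006), "Bagging Binary and Quantile Predictors for Time Series", *Journal of Econometrics*, 135, 465-497. Numbering as in the April 2005 version.

Loretan, M. and P.C.B. Phillips (1994), "Testing the Covariance Stationarity of Heavy-Tailed Time Series", *Journal of Empirical Finance*, 1, 211-248.

Mattei, P.-A. and D. Garreau (2025), "Are Ensembles Getting Better All the Time?", *Journal of Machine Learning Research*, 26.

Meyn, S. and R.L. Tweedie (2009), *Markov Chains and Stochastic Stability*, 2nd ed., Cambridge University Press.

Probst, P. and A.-L. Boulesteix (2018), "To Tune or Not to Tune the Number of Trees in Random Forest", *Journal of Machine Learning Research*, 18(181), 1-18.

## Appendix

We prove Lemma 2. Let $\Delta=\Theta-\beta^\dagger$, and let $\mathcal F_t$ be generated by $(Y_s)_{s\le t}$.

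*Curvature from bounded inputs.* Define
$$K(\delta)=R^{-1}\sum_tw_t\mathbf 1(|Y_t|\le1)\,k_t(\delta).$$
The density $f$ is bounded below on compact sets, and $\mathbb E[X_0X_0';|Y_0|\le1]$ is positive definite. So the formula in (5) gives $\mathbb EK(\delta)\ge c|\delta|^2$ on $\Delta$.

The function $\tilde K=K-\mathbb EK$ is Lipschitz and vanishes at zero. For almost every $\delta$,
$$\nabla\tilde K(\delta)=R^{-1}\sum_tw_t(\gamma_t-\mathbb E\gamma_t),\qquad \gamma_t=\mathbf 1(|Y_t|\le1)\,X_t\,[\mathbf 1(u_t\le X_t'\delta)-\mathbf 1(u_t\le0)].$$
The vector $\gamma_t$ is bounded, and $\|\gamma_t\|_4\le C|\delta|^{1/4}$. By (2),
$$|\mathbb E[\gamma_t\mid\mathcal F_{t-i}]-\mathbb E\gamma_t|\le C\min\{1,\tau^iV(Y_{t-i})\},$$
and the fourth moment of the right side is at most $C\tau^i$.

Use the standard martingale decomposition
$$\gamma_t-\mathbb E\gamma_t=\sum_{i\ge0}\gamma_{t,i},\qquad \gamma_{t,i}=\mathbb E[\gamma_t\mid\mathcal F_{t+1-i}]-\mathbb E[\gamma_t\mid\mathcal F_{t-i}].$$
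The geometric mean of the two preceding bounds gives $\|\gamma_{t,i}\|_4\le C|\delta|^{1/8}\tau^{i/8}$. For each $i$, the $\gamma_{t,i}$ are martingale differences in $t$. The inequalities of Burkholder and Minkowski therefore give
$$\|\nabla\tilde K(\delta)\|_4\le CR^{-1/2}|\delta|^{1/8}.$$

Morrey's inequality in $\mathbb R^3$ states that
$$\sup_{|\delta|\le s}|\tilde K(\delta)|^4\le Cs\int_{|\delta|\le s}|\nabla\tilde K(\delta)|^4\,d\delta .$$
Hence $s^{-4}\,\mathbb E\sup_{|\delta|\le s}|\tilde K(\delta)|^4\le CR^{-2}s^{1/2}$. Summing over dyadic radii shows that
$$\zeta=\sup_{\delta\in\Delta\setminus\{0\}}\frac{|\tilde K(\delta)|}{|\delta|}\qquad\text{satisfies}\qquad\mathbb E\zeta^4\le CR^{-2}.$$

*Proof of (6).* For $|Y_t|\le y$ use (4), and for $|Y_t|>y$ use $g_t\ge-|u_t|$. Since $\hat\delta$ is a minimizer,
$$0\ge R^{-1}\sum_tw_tg_t(\hat\delta)\ge c|\hat\delta|^2-(\zeta+|S_y|)\,|\hat\delta|-U_y .$$
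This implies (6).

*Proof of (7).* The bound on $\mathbb EU_y$ is a truncated moment bound from Section 2.1. So is the bound on $\mathbb E|S_y|^2$, because $S_y$ is a sum of martingale differences.

For the fourth moment, put $\chi(s)=|x(s)|^2\mathbf 1(|s|\le y)$, so that $\chi\le CyV$. By (2),
$$\mathbb E[\chi(Y_0)\chi(Y_i)]\le[\mathbb E\chi(Y_0)]^2+C\tau^iy\,\mathbb E[\chi(Y_0)V(Y_0)]\le C(y^{8-2\kappa}+\tau^iy^{8-\kappa}).$$
Burkholder's inequality now gives
$$\mathbb E|S_y|^4\le CR^{-4}\,\mathbb E\Big(\sum_tw_t^2\chi(Y_t)\Big)^2\le CR^{-4}\big(R^2y^{8-2\kappa}+Ry^{8-\kappa}\big).\qquad■$$
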